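# On the Rate-Distortion Function for Sampled Cyclostationary Gaussian Processes with Memory: The Cost of an Unknown Sampling Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-rate lossy compression, under mean squared error, of the samples of a cyclostationary Gaussian process with positive variance, continuous autocorrelation, and finite or exponentially decaying memory. Tan, Dabora and Poor characterized the rate-distortion function (RDF) for finite memory and asynchronous sampling, assuming that both terminals know the sampling phase and the ratio of the sampling interval to the period. We remove this assumption and determine what it is worth. The RDF is independent of the phase, as they conjectured, and it is attained by codes that know neither parameter. Suppose further that the samples are nonstationary and that the autocorrelation is Lipschitz, with an exponential weight if the memory is infinite. Then, at every positive rate, the minimax redundancy over the $l$-th order RDF is $\frac12\log l$, $\log l$, $2\log l$ or $\frac52\log l$ nats per block, up to a bounded term, according as nothing, the phase, the ratio, or both are unknown. The lower bounds need no smoothness. For $\gamma$-Hölder autocorrelations the last coefficient is at most $\frac32+\frac1\gamma$, with equality for some sources. Under continuity alone, the redundancy can exceed any given sublinear function infinitely often.

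## I. Introduction

A relay or a recorder digitizes a communications signal using its own oscillator. The signal is commonly modeled as a continuous-time (CT) wide-sense cyclostationary (WSCS) process [3]. The law of its samples depends on the ratio of the sampling interval to the period and on the phase of the first sample. We call this pair the *clock*. Sampling is synchronous when the ratio is rational and asynchronous otherwise. Since the two oscillators are physically separate, the clock is usually unknown when the source code is designed.

In this work we ask how much rate is lost when the code cannot be matched to the clock. We measure the loss in nats per block of $l$ samples, which is fine enough to separate the cost of the phase from that of the ratio.

The RDF for synchronous sampling was obtained in [4], and memoryless asynchronous samples were treated in [5]. For sources with finite memory, Tan, Dabora and Poor [1, Thm. 1] expressed the RDF as a phase average of limits superior of log-determinant programs. They assumed a known ratio and a synchronized phase, and conjectured that the phase does not affect the limit. Their later work [2] allows a delay between blocks. For diagonally dominant autocorrelations and low distortion, it gives the RDF as a limit superior of synchronous RDFs, again with a known clock.

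For known memoryless sources, redundancies of $\frac12\log l$ appear in [6], [7] and, under general conditions, in [8]. For known Gaussian sources with memory, the excess-distortion rate is determined in [9] up to $O(\log l)$ nats per block. In universal coding, a regular parameter costs $\frac12\log l$ [10], and lossy counterparts appear in [11]–[13]. These results do not cover an unknown clock. The samples are nonstationary, a frequency is resolved at the scale $l^{-3/2}$ [14], and water-filling discards a part of the covariance that may carry the timing.

**Main Contributions:** For Lipschitz autocorrelations and nonstationary samples, we determine the minimax redundancy up to a constant, at every positive rate and for every amount of synchronization information (Thm. 1). Under assumptions that include those of [1], we show that synchronization is unnecessary for attaining the RDF (Thm. 2). We also show by examples that the upper bounds for rougher autocorrelations are sharp in their leading order (Thm. 3).

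**Organization:** Sec. II collects background, Sec. III states the model, Sec. IV presents and discusses the results, and Sec. V concludes. The proofs are in the appendices.

## II. Preliminary Background

### A. Notations

Logarithms are natural, $x^+=\max\{x,0\}$, and $\log^+x=(\log x)^+$. We write $\mathbb T=\mathbb R/\mathbb Z$, $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$, and $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Functions of symmetric matrices are defined spectrally.

The letter $c$ denotes a positive constant that may change from line to line. It may depend on the source, the rate and the range of ratios, but never on the blocklength, the actual clock, or the code. The blocklength $l$ is always taken sufficiently large.

### B. Sampled Wide-Sense Cyclostationary Processes

We normalize the period to one. A zero-mean real process $X_c(t)$ is WSCS if $K(s,t)=\mathbb E\{X_c(s)X_c(t)\}$ satisfies $K(s+1,t+1)=K(s,t)$. A clock $\theta=(\alpha,\phi)$ produces the samples $X_c(\phi+i\alpha)$. In the notation of [1], $\alpha=1/(p+\epsilon)$ and $\phi=\phi_s/T_c$.

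The block $\mathbf X$ of samples $0,\dots,l-1$ has covariance matrix
$$\mathsf C_l^\theta=\big(K(\phi+i\alpha,\phi+k\alpha)\big)_{0\le i,k<l}.$$
The same entries, for $i,k\in\mathbb Z$, define the doubly infinite matrix $\mathsf C_\infty^\theta$.

### C. The Rate-Distortion Function

Let $\mathbf X$ be Gaussian, and let $\lambda_i$ be the eigenvalues of $\mathsf C=\mathsf C_l^\theta$. The $l$-th order RDF $R_l^\theta(D)$ and its inverse $D_l^\theta(R)$ are given by reverse water-filling [15, Ch. 10]:
$$R=\frac1{2l}\sum_i\log^+\frac{\lambda_i}{w},\qquad D=\frac1l\sum_i\min\{\lambda_i,w\}.\tag{1}$$
We set $R_l^\theta(D)=0$ for $D\ge\operatorname{tr}\mathsf C/l$. For nonsingular $\mathsf C$, $R_l^\theta(D)$ is the value of the log-determinant program in [1, Thm. 1].

At a given rate, $w=w_l^\theta$ denotes the water level. The optimal reconstruction and its error have covariances
$$\mathsf A=\mathsf A_l^\theta=(\mathsf C-w\mathsf I)^+,\qquad \mathsf S=\mathsf C-\mathsf A .$$

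### D. Standard Estimates

Let $\mathbf Z$ be a standard Gaussian vector. We use three facts.

**(F1)** If $\mathsf Q$ is symmetric and $\|\mathsf Q\|\le\frac14$, then diagonalization gives
$$\log\mathbb E\exp(\mathbf Z^T\mathsf Q\mathbf Z-\operatorname{tr}\mathsf Q+\mathbf v^T\mathbf Z)\le2\|\mathsf Q\|_F^2+\|\mathbf v\|^2 .$$
The correspondingly tilted law is Gaussian, with covariance $(\mathsf I-2\mathsf Q)^{-1}\succeq\frac23\mathsf I$.

**(F2)** For locally Lipschitz $f$, $\operatorname{Var}f(\mathbf Z)\le\mathbb E\|\nabla f(\mathbf Z)\|^2$. If $f$ is $a$-Lipschitz, then $\Pr\{|f(\mathbf Z)-\mathbb Ef(\mathbf Z)|>t\}\le2e^{-t^2/2a^2}$ [16, Chs. 3, 5].

**(F3)** Consider a sum of independent variables with total variance $\sigma^2$ and total third absolute central moment $m_3$. Its distribution function is within $6m_3/\sigma^3$ of the Gaussian one with the same mean and variance [17, Sec. XVI.5].

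## III. Problem Formulation and Model

The source is a zero-mean CT WSCS Gaussian process. The ratio lies in a compact interval $\mathcal I\subset(0,\infty)$ of positive length. We fix an irrational $\alpha_0$ in the interior of $\mathcal I$ and a phase $\phi_0$. We use the following conditions.

- **(A1)** $K$ is continuous, $K(t,t)>0$ for all $t$, and $\tilde K(s,t)=e^{|s-t|/\lambda_c}K(s,t)$ is bounded for some $\lambda_c>0$.
- **(A2)** $\tilde K$ is Hölder continuous with exponent $\gamma\in(0,1]$.
- **(A3)** For some integer $k$, the function $t\mapsto K(t,t+k\alpha_0)$ is not constant.

Condition (A1) is assumed throughout. It covers the finite-memory sources of [1], whose formula presupposes nonsingular covariance matrices. For finite memory, (A2) is just Hölder continuity of $K$. Condition (A3) says that the samples at ratio $\alpha_0$ are nonstationary. It holds whenever the variance is not constant.

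Fix a rate $R>0$. A *codebook* is a set $\mathcal B\subset\mathbb R^l$ of at most $e^{lR}$ points. Nearest-neighbor encoding is optimal and does not use the clock. The distortion and the *redundancy* of $\mathcal B$ are
$$d^\theta(\mathcal B)=\frac1l\mathbb E\min_{\mathbf y\in\mathcal B}\|\mathbf X-\mathbf y\|^2,\qquad \rho^\theta(\mathcal B)=l\big[R-R_l^\theta(d^\theta(\mathcal B))\big]\ge0 .$$
Thus $\rho^\theta$ counts the nats spent beyond the $l$-th order RDF at the distortion actually attained.

The clock is known to lie in a set $\Theta$. Both terminals receive, free of charge, a synchronization message with $N$ possible values. This message may be any function of the clock, and it selects the codebook. The minimax redundancy is
$$\rho_l^*(\Theta,N)=\inf_{\mathcal B_1,\dots,\mathcal B_N}\ \sup_{\theta\in\Theta}\ \min_{n\le N}\rho^\theta(\mathcal B_n).$$
The case $N=1$ means no synchronization, and unlimited $N$ is the setting of [1]. We consider four sets $\Theta$, each with an exponent $\kappa_\gamma$.

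| Unknown | $\Theta$ | $\kappa_\gamma$ | $\kappa_1$ |
|---|---|---|---|
| nothing | $\{(\alpha_0,\phi_0)\}$ | $0$ | $0$ |
| phase | $\{\alpha_0\}\times\mathbb T$ | $\frac1{2\gamma}$ | $\frac12$ |
| ratio | $\mathcal I\times\{\phi_0\}$ | $1+\frac1{2\gamma}$ | $\frac32$ |
| both | $\mathcal I\times\mathbb T$ | $1+\frac1\gamma$ | $2$ |

The proofs work with the scaled excess distortion
$$\varepsilon^\theta(\mathcal B)=\frac l{2w}\big(d^\theta(\mathcal B)-D_l^\theta(R)\big).$$
The next lemma collects its basic properties. Primes refer to a second clock $\theta'$.

**Lemma 1.** *The following hold uniformly in $l$ and in $\theta,\theta'\in\mathcal I\times\mathbb T$.*

*(a) There is a constant $B$ with $\|\mathsf C\|\le B$ and $1/c\le w\le B$. At least $l/c$ eigenvalues of $\mathsf C$ are at least $e^Rw$.*

*(b) If $\|\mathsf C-\mathsf C'\|\le\eta$, then $|w-w'|\le\eta$ and $|D_l^\theta(R)-D_l^{\theta'}(R)|\le\eta$. Also, $|\sqrt{d^\theta(\mathcal B)}-\sqrt{d^{\theta'}(\mathcal B)}|\le\sqrt\eta$ for every $\mathcal B$.*

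*(c) If $\|\phi-\phi'\|_{\mathbb T}+l|\alpha-\alpha'|\le\zeta\le1$, then $\|\mathsf C-\mathsf C'\|\le\omega(\zeta)$, where $\omega(\zeta)\to0$ as $\zeta\to0$. Under (A2) one can take $\omega(\zeta)=c\zeta^\gamma$.*

*(d) Always $\rho^\theta\le\varepsilon^\theta$. If $\rho^\theta\le l/c$, then $\varepsilon^\theta\le\rho^\theta+c(\rho^\theta)^2/l$.*

*Proof:* See Appendix A.

## IV. Main Theorem and Discussion

Our main result gives the value of knowing the clock.

**Theorem 1.** *Assume (A1), fix $R>0$, and let $\Theta$ be one of the four sets above. There are constants $c$ and $l_0$ such that the following hold for all $l\ge l_0$ and all $N\ge1$. Under (A3),*
$$\rho_l^*(\Theta,N)\ge\tfrac12\log l+(\kappa_1\log l-\log N)^+-c.\tag{2}$$
*Under (A2),*
$$\rho_l^*(\Theta,N)\le\tfrac12\log l+(\kappa_\gamma\log l-\log N)^++c.\tag{3}$$

*Proof:* See Appendix B.

**Corollary 1.** *Assume (A1), (A3), and (A2) with $\gamma=1$. Up to $O(1)$, the minimax redundancy is $\frac12\log l$ with a known clock and $\frac52\log l$ with an unknown clock. Each nat of synchronization information saves one nat of redundancy, up to a total of $2\log l$.*

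The first-order statement needs neither (A2) nor (A3). For irrational $\alpha$, let $\mu_\alpha$ be the probability measure defined, for continuous $f$, by
$$\int f\,d\mu_\alpha=\int_0^1\big(f(\mathsf C_\infty^{(\alpha,t)})\big)_{0,0}\,dt .$$
Define $R_\alpha(D)$, and its inverse $D_\alpha(R)$, by
$$R=\frac12\int\log^+\frac\lambda w\,d\mu_\alpha(\lambda),\qquad D=\int\min\{\lambda,w\}\,d\mu_\alpha(\lambda),\tag{4}$$
with $R_\alpha(D)=0$ for $D\ge\int\lambda\,d\mu_\alpha$.

**Theorem 2.** *Assume (A1). For every irrational $\alpha\in\mathcal I$ and every $D>0$, $R_l^{(\alpha,\phi)}(D)\to R_\alpha(D)$ uniformly in $\phi$. Moreover, $\rho_l^*(\mathcal I\times\mathbb T,1)=o(l)$ for every $R>0$. Hence $R_\alpha(D)$ is the RDF at every phase, and a single sequence of rate-$R$ codebooks attains $D_\alpha(R)$ at all irrational $\alpha\in\mathcal I$ and all phases.*

*Proof:* See Appendix C.

The dependence on smoothness in these two theorems cannot be removed.

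**Theorem 3.** *Fix $R>0$ and an irrational $\alpha_0>0$.*

*(a) For each $\gamma\in(0,1)$ there are an interval $\mathcal I$ around $\alpha_0$ and a finite-memory source satisfying (A1) and (A2) such that, for all four sets $\Theta$ and uniformly in $N$,*
$$\rho_l^*(\Theta,N)=\tfrac12\log l+(\kappa_\gamma\log l-\log N)^++O(\log\log l).$$

*(b) For each function $\psi(l)=o(l)$ there is a finite-memory source satisfying (A1) such that $\rho_l^*(\{\alpha_0\}\times\mathbb T,1)\ge\psi(l)$ for infinitely many $l$.*

*Proof:* See Appendix D.

### A. Discussion

**Remark 1 (Relation to the synchronized RDF).** By Thm. 2, the limit superior in [1, Thm. 1] is a limit. The phase average there and the phase maximum in [1, Cor. 1] both equal $R_\alpha(D)$, which confirms the conjecture in [1, Remark 1]. The measure $\mu_\alpha$ is the density of states, and the convergence follows the standard argument for almost periodic operators [18]. Our main contribution is the finer information in Thms. 1 and 3.

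**Remark 2 (Origin of the methods).** The achievability proof is a two-stage construction in the manner of [10], [11]. The converse follows the redundancy-capacity principle [19] and uses tilted information [20] and cyclic correlations [21]. That good codes imitate the optimal test channel is the theme of [22], [23]. A change of measure combined with anti-concentration also produces the term $\frac12\log l$ in [8].

Three further ingredients are needed here:

- Lemma B.1 obtains the term $\frac12\log l$ and controls the quadratic statistics of the codewords *simultaneously*. This is why the remainder is bounded.
- Lemma B.4 shows that water-filling never removes all of the nonstationarity. This is why the result holds at every positive rate.
- The least favorable clocks are chosen by a topological argument. This is why (2) needs neither smoothness nor a Diophantine condition.

**Remark 3 (Scope).** The bounds are worst-case over $\Theta$, and the interval $\mathcal I$ may be arbitrarily short. Excluding rational ratios does not change $\rho_l^*$, because $\min_n\rho^\theta(\mathcal B_n)$ is continuous in $\theta$. Redundancy is measured against $R_l^\theta$, and we make no claim on how fast $R_l^\theta$ approaches $R_\alpha$.

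## V. Conclusion

Under (A1), the RDF of an asynchronously sampled WSCS Gaussian source can be attained without knowledge of the clock. For Lipschitz autocorrelations and nonstationary samples, this knowledge is worth $2\log l+O(1)$ nats per block, of which $\frac12\log l$ is due to the phase and $\frac32\log l$ to the ratio. Rougher autocorrelations can make it worth more. The constant term and efficient code constructions remain open.

## Appendix A: Proof of Lemma 1

(a) The entries at lag $k$ are at most $ce^{-|k|/c}$, so the row sums bound $\|\mathsf C\|$ and $\|\mathsf C_\infty^\theta\|$ by a constant $B$. Since $R>0$, we have $w\le B$.

Let $b_0=\min_tK(t,t)$. As $\operatorname{tr}\mathsf C\ge b_0l$, at least $b_0l/2B$ eigenvalues are at least $b_0/2$. Then (1) gives $w\ge1/c$. The eigenvalues below $e^Rw$ contribute at most $R/2$ to the rate in (1), and each other eigenvalue contributes at most $c/l$. So there are at least $l/c$ others.

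(b) The ordered eigenvalues differ by at most $\eta$, and
$$\log^+\frac{\lambda+\eta}{w+\eta}\le\log^+\frac\lambda w .$$
Hence $w'\le w+\eta$, and the reverse bound follows by symmetry. The bound on the distortion-rate functions follows from (1).

Couple the two sources as $\mathsf C^{1/2}\mathbf Z$ and $\mathsf C'^{1/2}\mathbf Z$. The last bound follows from the triangle inequality and from $\|\mathsf C^{1/2}-\mathsf C'^{1/2}\|\le\|\mathsf C-\mathsf C'\|^{1/2}$ [24, Thm. X.1.1].

(c) Up to a common integer shift, corresponding sampling instants differ by at most $\zeta$. The function $K$ is uniformly continuous. So the entries at lag $k$ differ by at most the smaller of $ce^{-|k|/c}$ and a quantity that vanishes with $\zeta$. Under (A2) they differ by at most $c\zeta^\gamma e^{-|k|/c}$. Now sum over $k$.

(d) By (1), the derivative of $D_l^\theta$ with respect to the rate is $-2$ times the water level. By (a), lowering the rate by $x\le1/c$ raises the water level by at most $cx$. Therefore
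$$2wx\le D_l^\theta(R-x)-D_l^\theta(R)\le2wx+cx^2,$$
and the first inequality holds for all $x\in[0,R]$. Take $x=\rho^\theta/l$, and note that $d^\theta\ge D_l^\theta(R-x)$, with equality when $x<R$. ∎

## Appendix B: Proof of Theorem 1

### A. Converse

Call a real symmetric matrix $\mathsf G$ with $\|\mathsf G\|\le1$ a *test*. We start with a fixed clock.

**Lemma B.1 (Converse for a given clock).** *Let $\mathbf Y$ be a function of $\mathbf X$ with finitely many values and $\mathbb E\|\mathbf X-\mathbf Y\|^2\le\operatorname{tr}\mathsf C$. For a suitable constant $c_1$, the quantity*
$$\Lambda=H(\mathbf Y)-lR+\frac{\mathbb E\|\mathbf X-\mathbf Y\|^2-lD_l^\theta(R)}{2w}-\frac12\log l+c_1$$
*is at least $1$. For every finite nonempty set $\mathcal G$ of tests,*
$$\mathbb E\max_{\mathsf G\in\mathcal G}\big|\mathbf Y^T\mathsf G\mathbf Y-\operatorname{tr}\mathsf{GA}\big|\le c\sqrt l\,(\Lambda+\log|\mathcal G|).\tag{B.1}$$

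*Proof:* Define
$$j(\mathbf x)=\tfrac12\log\det(\mathsf I+\mathsf A/w)+\tfrac12\mathbf x^T(\mathsf A+w\mathsf I)^{-1}\mathbf x,$$
$$u(\mathbf x,\mathbf y)=-\log P_{\mathbf Y}(\mathbf y)+\frac{\|\mathbf x-\mathbf y\|^2}{2w}-j(\mathbf x)-\frac12\log l .$$
By (1), $\mathbb Ej(\mathbf X)=lR+lD_l^\theta(R)/2w$. Thus $U=u(\mathbf X,\mathbf Y)$ has mean $\Lambda-c_1$.

Let
$$\nu_{\mathbf y}(d\mathbf x)=e^{j(\mathbf x)-\|\mathbf x-\mathbf y\|^2/2w}P_{\mathbf X}(d\mathbf x).$$
Completing squares in an eigenbasis of $\mathsf C$ gives
$$\nu_{\mathbf y}=e^{-q/2w}\,\mathcal N(\mathbf m,\mathsf S),\qquad\mathbf m=\mathsf S\mathbf y/w,\qquad q=\mathbf y^T(\mathsf I-\mathsf S/w)\mathbf y .$$
This also holds for singular $\mathsf C$. Since $0\preceq\mathsf S\preceq w\mathsf I$, we have $\|\mathbf m\|\le\|\mathbf y\|$ and $\|\mathbf y-\mathbf m\|^2\le q$.

For a test $\mathsf G$, put
$$\Xi_{\mathsf G}(\mathbf x,\mathbf y)=l^{-1/2}\big(\mathbf x^T\mathsf G\mathbf x-\mathbf y^T\mathsf G\mathbf y-\operatorname{tr}\mathsf{GS}\big).$$
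We establish two properties of the measure $e^{\Xi_{\mathsf G}}\nu_{\mathbf y}$.

*Its mass is controlled.* Write $\mathbf x=\mathbf m+\mathsf S^{1/2}\mathbf z$. We have $|\mathbf m^T\mathsf G\mathbf m-\mathbf y^T\mathsf G\mathbf y|\le2\|\mathbf y\|\sqrt q$. Apply (F1) with $\mathsf Q=l^{-1/2}\mathsf S^{1/2}\mathsf G\mathsf S^{1/2}$ and $\mathbf v=2l^{-1/2}\mathsf S^{1/2}\mathsf G\mathbf m$. The logarithm of the mass is at most
$$-\frac q{2w}+2\|\mathbf y\|\sqrt{\frac ql}+2B^2+\frac{4B\|\mathbf y\|^2}l\le2B^2+\frac{6B\|\mathbf y\|^2}l .$$

*After normalization, it gives $u(\cdot,\mathbf y)$ a density bounded by $c/\sqrt l$.* As a function of $\mathbf z$, $u$ is quadratic, and its Hessian has eigenvalues $(1-w/\lambda_i)^+$, read as zero when $\lambda_i=0$. By Lemma 1(a), at least $l/c$ of them are at least $1-e^{-R}$. Under the normalized measure, $\mathbf z$ is Gaussian with covariance at least $\frac23\mathsf I$.

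After whitening and rotating, $u$ is therefore a constant plus a sum of independent terms $\frac12h_iZ_i^2+g_iZ_i$, with at least $l/c$ of the $h_i$ above $1/c$. The characteristic function of such a term has modulus at most $(1+h_i^2t^2)^{-1/4}$. Fourier inversion bounds the density by
$$\int(1+t^2/c)^{-l/c}\,dt\le c/\sqrt l .$$

Now observe that $e^{-u}P_{\mathbf X}(d\mathbf x)=\sqrt l\,P_{\mathbf Y}(\mathbf y)\,\nu_{\mathbf y}(d\mathbf x)$. Enlarge each encoding cell to $\mathbb R^l$ and sum over $\mathbf y$. For every $f\ge0$, the two properties give
$$\mathbb E\Big\{e^{-U}f(U)\,e^{\Xi_{\mathsf G}(\mathbf X,\mathbf Y)-6B\|\mathbf Y\|^2/l}\Big\}\le c\int f .\tag{B.2}$$
For $\mathsf G=0$ the mass is at most one, so also $\mathbb E\{e^{-U}f(U)\}\le c\int f$. Taking $f(t)=e^t(-t)^+$ yields $\mathbb E(-U)^+\le c$. Hence $c_1$ can be chosen so that $\Lambda\ge1+\mathbb EU^+$.

Next take $f(t)=e^{-|t|}$ in (B.2), so that $e^{-U}f(U)=e^{-2U^+}$. Sum over $\pm\mathsf G$ with $\mathsf G\in\mathcal G$, and apply Jensen's inequality. Since $\mathbb E\|\mathbf Y\|^2\le4Bl$, we obtain
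$$\mathbb E\max_{\mathsf G}|\Xi_{\mathsf G}|\le2\,\mathbb EU^++\log|\mathcal G|+c .$$
In the same way, (F1) gives
$$\mathbb E\max_{\mathsf G}\,l^{-1/2}\big|\mathbf X^T\mathsf G\mathbf X-\operatorname{tr}\mathsf{GC}\big|\le\log|\mathcal G|+c .$$
Finally,
$$\mathbf Y^T\mathsf G\mathbf Y-\operatorname{tr}\mathsf{GA}=(\mathbf X^T\mathsf G\mathbf X-\operatorname{tr}\mathsf{GC})-\sqrt l\,\Xi_{\mathsf G},$$
which proves (B.1). ∎

**Lemma B.2 (Averaging over clocks).** *Suppose that $N$ codebooks have worst-case redundancy $\rho\le c_0\log l$ on $\Theta$. Let $\vartheta$ be a random clock in $\Theta$ with finitely many values, let $\mathbf Y$ be the reconstruction, and let $\bar\Lambda$ be the average of $\Lambda$ over $\vartheta$. Then $1\le\bar\Lambda\le c\log l$, and*
$$\rho\ge\tfrac12\log l+\bar\Lambda+\big(I(\vartheta;\mathbf Y)-\log N\big)^+-c.\tag{B.3}$$

*Proof:* Since $\rho<lR$, Lemma B.1 applies at every clock. Lemma 1(d) gives $\varepsilon^\theta\le\rho+1$, so
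$$\bar\Lambda\le H(\mathbf Y|\vartheta)-lR+\rho+1-\tfrac12\log l+c_1 .$$
Each codebook has at most $e^{lR}$ points, and their union has at most $Ne^{lR}$. Thus $H(\mathbf Y|\vartheta)$ is at most $lR$, and also at most $lR+\log N-I(\vartheta;\mathbf Y)$. Both claims follow. ∎

It remains to find a prior that makes $I(\vartheta;\mathbf Y)$ large. For this we need the structure of $\mathsf A_l^\theta$. Let $w_0$ be the level in (4) for the ratio $\alpha_0$ and the rate $R$. For continuous $f$ and $k\ge0$, put
$$F_{f,k}(t)=\big(f(\mathsf C_\infty^{(\alpha_0,t)})\big)_{0,k}.$$
This is a continuous function on $\mathbb T$. Write $F_k$ for the case $f(\lambda)=(\lambda-w_0)^+$.

**Lemma B.3 (Local structure).** *Let $\alpha_0\in\mathcal I$ be any irrational number. As $l\to\infty$ and $\alpha\to\alpha_0$, uniformly in $\phi$, we have $w_l^\theta\to w_0$, $D_l^\theta(R)\to D_{\alpha_0}(R)$, and, for each $k\ge0$,*
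$$\frac1l\sum_{i<l-k}\big|(\mathsf A_l^\theta)_{i,i+k}-F_k(\phi+i\alpha)\big|\to0.\tag{B.4}$$

*Proof:* We first prove (B.4) with $f(\mathsf C_l^\theta)$ and $F_{f,k}$ in place of $\mathsf A_l^\theta$ and $F_k$. By polynomial approximation on $[0,B]$, it suffices to treat $f(\lambda)=\lambda^n$.

The entry is then a sum over $n$-step paths from $i$ to $i+k$. By exponential decay, paths leaving $[i-L,i+L]$ contribute a uniformly small amount when $L$ is large. Suppose $i$ is farther than $L$ from both ends of the block, and put $t=\phi+i\alpha$. The remaining terms are finitely many products of values $K(t+a\alpha,t+a'\alpha)$ with $|a|,|a'|\le L$. These converge, uniformly in $t$, to their values at $\alpha_0$. This proves the claim.

For every integer $r\ne0$, the number $r\alpha$ stays away from $\mathbb Z$ as $\alpha\to\alpha_0$. So the average of $\chi(r(\phi+i\alpha))$ over $i<l$ tends to zero. Trigonometric approximation of $F_{f,0}$ now gives
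$$\frac1l\operatorname{tr}f(\mathsf C_l^\theta)\to\int f\,d\mu_{\alpha_0}.$$
The measure $\mu_{\alpha_0}$ has positive mean, and the rate in (4) is continuous and strictly decreasing in $w$ wherever it is positive. Hence the water levels converge, and so do the distortions. Finally, $\|\mathsf A_l^\theta-(\mathsf C_l^\theta-w_0\mathsf I)^+\|\to0$, which gives (B.4). ∎

**Lemma B.4 (Water-filling preserves nonstationarity).** *Under (A3), some $F_k$ is not constant.*

*Proof:* Here let $\mathsf C=\mathsf C_\infty^{(\alpha_0,0)}$ and $\mathsf A=(\mathsf C-w_0\mathsf I)^+$, so that $\mathsf A_{i,i+k}=F_k(i\alpha_0)$. Suppose that every $F_k$ is constant. Then $\mathsf A$ is a convolution operator. It is nonzero because $\int F_0=\int(\lambda-w_0)^+d\mu_{\alpha_0}>0$.

The operator $\mathsf{CA}=\mathsf A^2+w_0\mathsf A$ is also a convolution. If $\mathsf C_1$ is the conjugate of $\mathsf C$ by the unit shift, it follows that $(\mathsf C_1-\mathsf C)\mathsf A=0$.

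Each row of $\mathsf C_1-\mathsf C$ decays exponentially, so its Fourier transform is real-analytic. This transform vanishes almost everywhere on the set where the multiplier of $\mathsf A$ is nonzero, and that set has positive measure. So the row is zero, and $\mathsf C_1=\mathsf C$. Thus $K(i\alpha_0,i\alpha_0+k\alpha_0)$ does not depend on $i$. The points $i\alpha_0$ are dense in $\mathbb T$, so this contradicts (A3). ∎

*Proof of (2).* We may assume that the worst-case redundancy is at most $3\log l$. If nothing is unknown, apply (B.3) to a constant clock. Otherwise, let $n\in\{1,2\}$ be the number of unknown parameters.

*Step 1: Cyclic statistics.* By Lemma B.4, there are $k\ge0$ and $m\ge1$ with
$$\hat F=\int_0^1F_k(t)\chi(-mt)\,dt\ne0 .$$
Put $b=\lfloor(l-k)/2\rfloor$. For $a\in\{0,1\}$, a trial ratio $\beta$ and a symmetric matrix $\mathsf V$, define
$$T_{\beta,a}(\mathsf V)=\frac1{\hat Fb}\sum_{i=ab}^{(a+1)b-1}\mathsf V_{i,i+k}\,\chi\big(-m(\phi_0+i\beta)\big).$$
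Its real and imaginary parts have the form $\operatorname{tr}(\mathsf{GV})/(|\hat F|b)$, where $\mathsf G$ is a test.

Use (B.4), and approximate $F_k$ by a trigonometric polynomial. A harmonic $r\ne m$ averages out, because $r\alpha-m\beta\to(r-m)\alpha_0\notin\mathbb Z$ as $\alpha,\beta\to\alpha_0$. Hence there is a fixed interval $\mathcal J\subset\mathcal I$, centered at $\alpha_0$ and of length at most $1/2m$, such that
$$\Big|T_{\beta,a}(\mathsf A_l^\theta)-\frac1b\sum_{i=ab}^{(a+1)b-1}\chi\big(m(\phi-\phi_0)+im(\alpha-\beta)\big)\Big|\le0.02\tag{B.5}$$
for all $\alpha,\beta\in\mathcal J$, all $\phi$, and all large $l$.

If the ratio is known, let $\mathcal U=\{\alpha_0\}$. Otherwise, let $\mathcal U$ consist of the points of $\alpha_0+\frac3{mb}\mathbb Z$ in the middle half of $\mathcal J$. For $\beta\in\mathcal U$, consider the clocks
$$\alpha=\beta+\frac y{mb},\qquad\phi=\phi_0+\frac xm,\qquad|y|\le\frac12 .$$
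Put $z_a=x+(a+\frac12)y$. Replacing the sum in (B.5) by an integral gives
$$\Big|T_{\beta,a}(\mathsf A_l^\theta)-\frac{\sin\pi y}{\pi y}\,\chi(z_a)\Big|\le0.03,\qquad\text{where }\frac{\sin\pi y}{\pi y}\ge\frac2\pi .\tag{B.6}$$
For any other $\beta'\in\mathcal U$ we have $2.5/b\le m|\alpha-\beta'|\le\frac12$, so the normalized geometric sum in (B.5) has modulus at most $0.2$. Thus
$$|T_{\beta,0}(\mathsf A_l^\theta)|\ge0.6,\qquad|T_{\beta',0}(\mathsf A_l^\theta)|\le0.22 .\tag{B.7}$$

*Step 2: The prior.* Set $x=0$ if the phase is known, and $y=0$ if the ratio is known. In each case, $(z_a)_{a<n}\in[-\frac14,\frac14]^n$ parametrizes a set of clocks in $\Theta$ with $|y|\le\frac12$.

The map from this cube to $(\operatorname{Im}T_{\beta,a}(\mathsf A_l^\theta))_{a<n}$ is continuous. By (B.6), its $a$-th coordinate is at least $0.6$ on the face $z_a=\frac14$ and at most $-0.6$ on the opposite face. The Poincaré–Miranda theorem [25] states that a continuous map of a cube has a zero if each coordinate takes opposite signs on the corresponding pair of faces. Applying it to translates, we see that our map takes every value in $[-\frac12,\frac12]^n$.

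Let $\beta$ be uniform on $\mathcal U$. Independently, let $\mathbf V=(V_a)_{a<n}$ be uniform on $(l^{-1/2}\mathbb Z\cap[-\frac12,\frac12])^n$. For each value of $(\beta,\mathbf V)$, choose one of the clocks above, $\vartheta$, with
$$\operatorname{Im}T_{\beta,a}(\mathsf A_l^\vartheta)=V_a,\qquad a<n .$$
Distinct values give distinct clocks. Therefore
$$H(\vartheta)=\log|\mathcal U|+\tfrac n2\log l+O(1)=\kappa_1\log l+O(1).$$

*Step 3: Recovering the clock from the codeword.* Estimate $\beta$ by maximizing $|T_{\beta',0}(\mathbf Y\mathbf Y^T)|$ over $\beta'\in\mathcal U$. By (B.7), an error requires the real or imaginary part of some $T_{\beta',0}(\mathbf Y\mathbf Y^T-\mathsf A_l^\vartheta)$ to be at least $0.1$ in absolute value.

Apply (B.1) with these $O(l)$ tests, and use $\bar\Lambda\le c\log l$. Markov's inequality bounds the error probability by $c\log l/\sqrt l$. Fano's inequality then gives $H(\beta|\mathbf Y)\le c$.

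Next apply (B.1), for each clock, with a single test:
$$\mathbb E\,\sqrt l\,\big|\operatorname{Im}T_{\beta,a}(\mathbf Y\mathbf Y^T)-V_a\big|\le c\bar\Lambda .$$
An integer variable with mean absolute value at most $s$ has entropy at most $\log(1+s)+c$. Apply this to the difference between $\sqrt l\,V_a$ and the integer nearest to $\sqrt l\operatorname{Im}T_{\beta,a}(\mathbf Y\mathbf Y^T)$. We get $H(V_a|\beta,\mathbf Y)\le\log\bar\Lambda+c$, and so
$$I(\vartheta;\mathbf Y)\ge\kappa_1\log l-2\log\bar\Lambda-c .$$
Insert this in (B.3). Since $\bar\Lambda-2\log\bar\Lambda\ge0$, we obtain (2). ∎

### B. Achievability

**Lemma B.5 (Random coding with a nearby clock).** *Suppose that $\|\mathsf C-\mathsf C'\|\le c_0/\sqrt l$ and $0\le lR-\log M\le c_0\log l$. Let $\mathcal B$ consist of $M$ independent vectors with law $\mathcal N(0,\mathsf A')$. Then*
$$\mathbb E\,\varepsilon^\theta(\mathcal B)\le lR-\log M+\tfrac12\log l+c,\qquad\operatorname{Var}\varepsilon^\theta(\mathcal B)\le e^{-l/c}.$$

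*Proof:* Let $L=\log M-\frac12\log l$, and let $\delta$ be the distance from $\mathbf X$ to $\mathcal B$. Work in an eigenbasis of $\mathsf C'$, and let $a_i$ be the eigenvalues of $\mathsf A'$.

*Step 1: Tilting.* For $\mathbf Y\sim\mathcal N(0,\mathsf A')$ and $v\in[w'/2,2w']$, define
$$j_v(\mathbf x)=-\log\mathbb Ee^{-\|\mathbf x-\mathbf Y\|^2/2v}=\frac12\sum_i\Big[\log\Big(1+\frac{a_i}v\Big)+\frac{x_i^2}{a_i+v}\Big].$$
Under the law of $\mathbf Y$ tilted by $e^{-\|\mathbf x-\mathbf Y\|^2/2v}$, the variables $x_i-Y_i$ are independent Gaussians. Their means are $vx_i/(a_i+v)$ and their variances are $a_iv/(a_i+v)$. Let $m_v(\mathbf x)$ be the tilted mean of $\|\mathbf x-\mathbf Y\|^2$, and put
$$r_v=j_v-\frac{m_v}{2v}=\frac12\sum_i\Big[\log\Big(1+\frac{a_i}v\Big)-\frac{a_i}{a_i+v}+\frac{a_ix_i^2}{(a_i+v)^2}\Big].$$
Differentiation and Lemma 1(a) give
$$\partial_vm_v=-2v\,\partial_vr_v,\qquad-\partial_vr_v\ge\frac12\sum_i\frac{a_i^2}{v(a_i+v)^2}\ge\frac lc .\tag{B.8}$$

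With $\mathsf G=\frac12\mathsf A'(\mathsf A'+w'\mathsf I)^{-2}$, we have
$$r_{w'}(\mathbf x)=lR+\mathbf x^T\mathsf G\mathbf x-\operatorname{tr}\mathsf{GC}',\qquad\|\mathsf G\|\le c .$$
Since $|\operatorname{tr}\mathsf G(\mathsf C-\mathsf C')|\le c\sqrt l$, (F1) shows that $\mathbb E\exp(|r_{w'}(\mathbf X)-L|/\sqrt l)\le c$.

Call $\mathbf x$ *typical* if $|r_{w'}(\mathbf x)-L|\le l^{3/4}$ and $\sum_ix_i^4\le c_2l$. Choose the constant $c_2$ large. By the last estimate, and by (F2) applied to the $\ell^4$ norm, $\mathbf X$ is atypical with probability at most $ce^{-l^{1/4}}$.

For typical $\mathbf x$, (B.8) provides a $v=v(\mathbf x)$ with $r_v=L$ and $|v-w'|\le c|r_{w'}-L|/l$. Integrating (B.8), and using $m_{w'}+2w'r_{w'}=2w'j_{w'}$, gives
$$m_v\le2w'(j_{w'}-L)+c\,(r_{w'}-L)^2/l .\tag{B.9}$$

*Step 2: The nearest codeword.* Let $\mathbf x$ be typical. Under the tilted law, $\|\mathbf x-\mathbf Y\|^2$ has variance between $l/c$ and $cl$. The third absolute central moments of its summands add up to at most $cl$.

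By (F3), there is a constant $c_3$ with the following property. For every $s\in[0,\sqrt l]$, the interval $[m_v+s-c_3,\,m_v+s]$ has tilted probability at least $l^{-1/2}$. Undoing the tilt,
$$\Pr\{\|\mathbf x-\mathbf Y\|^2\le m_v+s\}\ge l^{-1/2}e^{-r_v+(s-c_3)/2v}=M^{-1}e^{(s-c_3)/2v}.$$
Consequently,
$$\Pr\{\delta^2>m_v+s\mid\mathbf X=\mathbf x\}\le\exp\big(-e^{(s-c_3)/2v}\big),\qquad0\le s\le\sqrt l .$$
The integral of this bound over $s$ is at most $c$.

The event that $\mathbf X$ is atypical or $\delta^2>m_v+\sqrt l$ contributes $o(1)$ to $\mathbb E\delta^2$. This follows from the Cauchy–Schwarz inequality, since $\mathbb E\delta^4\le cl^2$. Using (B.9), $j_{w'}\ge0$ and $\mathbb E(r_{w'}-L)^2\le cl$, we conclude that
$$\mathbb E\delta^2\le2w'\big(\mathbb Ej_{w'}(\mathbf X)-L\big)+c .\tag{B.10}$$

*Step 3: The mismatch.* Let $\varphi(\lambda)=\min\{\lambda,w'\}+w'\log^+(\lambda/w')$. Its derivative $\dot\varphi(\lambda)=\min\{1,w'/\lambda\}$ is $1/w'$-Lipschitz.

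Let $p_{ik}$ be the squared inner product of the $i$-th eigenvector of $\mathsf C$ with the $k$-th eigenvector of $\mathsf C'$. The matrix $(p_{ik})$ is doubly stochastic, and
$$\sum_{i,k}p_{ik}(\lambda_i-\lambda_k')^2=\|\mathsf C-\mathsf C'\|_F^2\le c_0^2 .$$
Therefore
$$2w'\,\mathbb Ej_{w'}(\mathbf X)=\sum_{i,k}p_{ik}\big[\varphi(\lambda_k')+\dot\varphi(\lambda'_k)(\lambda_i-\lambda_k')\big]\le\sum_i\varphi(\lambda_i)+c .$$
For $\lambda>0$, $\varphi(\lambda)$ is the minimum of $s+w'\log(\lambda/s)$ over $0<s\le\lambda$. Taking $s=\min\{\lambda_i,w\}$ gives $\sum_i\varphi(\lambda_i)\le lD_l^\theta(R)+2w'lR$. Thus (B.10) becomes
$$\mathbb E\delta^2\le lD_l^\theta(R)+2w'(lR-L)+c .$$
Since $|w'-w|\le c_0/\sqrt l$ and $lR-L=O(\log l)$, the bound on the mean follows.

*Step 4: The variance.* Let $\mathcal V_n$ be the encoding cell of the codeword $\mathbf Y_n$. Because $\mathsf A'\ne0$, ties have probability zero for almost every codebook. The gradient of $ld^\theta(\mathcal B)=\mathbb E_{\mathbf X}\delta^2$ with respect to $\mathbf Y_n$ is then $2\,\mathbb E_{\mathbf X}\{(\mathbf Y_n-\mathbf X)1_{\mathcal V_n}\}$.

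Apply (F2), and split according to whether $\delta\le t$. For every $t>0$,
$$\operatorname{Var}\big(ld^\theta(\mathcal B)\big)\le4B\,\mathbb E\sum_n\big(\mathbb E_{\mathbf X}\delta1_{\mathcal V_n}\big)^2\le8B\Big[t^2\sup_{\mathbf y}\Pr\{\|\mathbf X-\mathbf y\|\le t\}+\mathbb E\,\delta^21_{\{\delta>t\}}\Big].$$
Take $t$ midway between $\sqrt{lD_l^\theta(R)}$ and $\sqrt{\operatorname{tr}\mathsf C}$. By Lemma 1(a), $\operatorname{tr}\mathsf C-lD_l^\theta(R)=\operatorname{tr}\mathsf A\ge l/c$. Step 3 then gives $\mathbb E\delta\le t-\sqrt l/c$, while (F2) gives
$$\mathbb E\|\mathbf X-\mathbf y\|\ge\sqrt{\operatorname{tr}\mathsf C-B}\ge t+\sqrt l/c .$$
Both $\delta$ and $\|\mathbf X-\mathbf y\|$ are $\sqrt{2B}$-Lipschitz functions of the underlying standard Gaussians. By (F2), both terms in the bracket are exponentially small in $l$. ∎

*Proof of (3).* Place a coarse grid on the unknown parameters, with spacing $l^{-1/2\gamma}$ in the phase and $l^{-1-1/2\gamma}$ in the ratio. It has $n_0\le cl^{\kappa_\gamma}$ points. By Lemma 1(c), every clock has a coarse point with $\|\mathsf C-\mathsf C'\|\le c/\sqrt l$.

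Put $n_1=\lceil n_0/N\rceil$ and $M=\lfloor e^{lR}/n_1\rfloor$. For each coarse point, draw a set of $M$ codewords as in Lemma B.5. Merge these sets, at most $n_1$ at a time, into at most $N$ codebooks. Merging does not increase distortion.

Next take a fine grid, of size polynomial in $l$, that approximates every $\mathsf C_l^\theta$, $\theta\in\Theta$, within $l^{-2}$. Assign to each fine point a coarse point as above. By Lemma B.5, Chebyshev's inequality and a union bound, there is a realization for which every fine point has a codebook with
$$\varepsilon^\theta\le\log n_1+\tfrac12\log l+c .$$
By Lemma 1(b), moving from a fine point to any clock that it approximates changes $\varepsilon^\theta$ by $O(1)$. Finally, $\rho^\theta\le\varepsilon^\theta$ and $\log n_1\le(\kappa_\gamma\log l-\log N)^++c$. This proves (3) and completes the proof of Thm. 1. ∎

## Appendix C: Proof of Theorem 2

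Lemma B.3 does not use (A2) or (A3). It gives $D_l^{(\alpha,\phi)}(R)\to D_\alpha(R)$ for every $R>0$, uniformly in $\phi$. The function $D_\alpha$ is continuous and decreases strictly from $\int\lambda\,d\mu_\alpha$ to zero. Inverting these monotone functions gives the convergence of $R_l^{(\alpha,\phi)}(D)$.

Take a grid with spacing $1/l$ in the phase and $1/l^2$ in the ratio. It has $n_0\le cl^3$ points. Lemma B.5 with $\theta=\theta'$ provides, for each grid point, $\lfloor e^{lR}/n_0\rfloor$ codewords with $\varepsilon^\theta=O(\log l)$. Let $\mathcal B_l$ be their union.

By Lemma 1(b) and (c), $d^\theta(\mathcal B_l)\le D_l^\theta(R)+o(1)$ uniformly on $\mathcal I\times\mathbb T$. Lemma 1(d) then gives $\rho^\theta(\mathcal B_l)=o(l)$, uniformly. Every rate-$R$ code has distortion at least $D_l^\theta(R)$, so the remaining assertions follow. ∎

## Appendix D: Proof of Theorem 3

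Let $Z(t)$ be a stationary zero-mean Gaussian process with autocorrelation $\tau(s)=(1-2|s|/\alpha_0)^+$. In both examples, $\|\mathsf C-\mathsf I\|$ is as small as we wish. By (1), the water level at any rate of at least $R/2$ is at most $e^{-R}\|\mathsf C\|$. It therefore lies below every eigenvalue.

*Proof of (a).* Assouad's embedding theorem [26], applied to the circle, gives an integer $n$ and a map $\mathbf u=(u_k)_{n<k\le2n}:\mathbb T\to\mathbb R^n$ with
$$c^{-1}\|t-t'\|_{\mathbb T}^\gamma\le\|\mathbf u(t)-\mathbf u(t')\|\le c\|t-t'\|_{\mathbb T}^\gamma .$$
Scale $\mathbf u$ to be uniformly small, and set
$$X_c(t)=Z(t)+\sum_{k=n+1}^{2n}u_k(t)Z(t-k\alpha_0).$$
This source has finite memory and satisfies (A1) and (A2). So (3) gives the upper bound.

Let $|\alpha-\alpha_0|\le\alpha_0/8n$ on $\mathcal I$. The terms of $\mathsf C$ that are quadratic in $\mathbf u$ occur only at lags smaller than $n$. Since $\mathsf A=\mathsf C-w\mathsf I$, for $n<k\le2n$ we have
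$$\mathsf A_{i,i-k}=u_k(\phi+i\alpha)\,\tau\big(k(\alpha-\alpha_0)\big),\qquad\tau\big(k(\alpha-\alpha_0)\big)\ge\tfrac12 .$$

For two clocks, put $x=\phi-\phi'$, $y=\alpha-\alpha'$ and $\delta_i=\|x+iy\|_{\mathbb T}$. Let $\mathsf G$ have entries $\operatorname{sign}(\mathsf A-\mathsf A')_{i,i'}/2n$ for $n<|i-i'|\le2n$, and zero elsewhere. This is a test, and
$$\operatorname{tr}\mathsf G(\mathsf A-\mathsf A')\ge\frac1c\sum_{i=2n}^{l-1}\delta_i^\gamma-cl|y| .$$
We claim that the sum is at least $(l/c)\min\{1,\|x\|_{\mathbb T}+l|y|\}^\gamma$. There are two cases.

- If $l|y|\le\|x\|_{\mathbb T}/2$, then every $\delta_i$ is at least $\|x\|_{\mathbb T}/2$.
- Otherwise, take $p=\lfloor\min\{l/4,1/(2|y|)\}\rfloor$, which is positive for short $\mathcal I$. Then sum over $i$ the inequality $\delta_i^\gamma+\delta_{i+p}^\gamma\ge(p|y|)^\gamma$.

If $\mathcal I$ is short enough and $l$ is large, the term $cl|y|$ is absorbed. Thus
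$$\operatorname{tr}\mathsf G(\mathsf A-\mathsf A')\ge\frac lc\min\{1,\|x\|_{\mathbb T}+l|y|\}^\gamma .\tag{D.1}$$

Define $\zeta$ by $\zeta^\gamma=l^{-1/2}\log^2l$. Let $\vartheta$ be uniform on a grid in the unknown parameters, with spacing at least $\zeta$ in the phase and $\zeta/l$ in the ratio, and with
$$H(\vartheta)=\kappa_\gamma\log l-O(\log\log l).$$
By (D.1), any two grid points are separated by $\sqrt l\log^2l/c$ under their test. Let $\mathcal G$ be the set of all these tests, which has polynomial size.

By (3), it suffices to consider codebooks with redundancy $O(\log l)$. Estimate $\vartheta$ by minimizing $\max_{\mathsf G\in\mathcal G}|\mathbf Y^T\mathsf G\mathbf Y-\operatorname{tr}\mathsf{GA}_l^\theta|$ over the grid. By (B.1), Lemma B.2 and Markov's inequality, the error probability is at most $c/\log l$. Fano's inequality gives $H(\vartheta|\mathbf Y)\le c$, and (B.3) proves the lower bound. ∎

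*Proof of (b).* We take $X_c(t)=e^{u(t)}Z(t)$, where $u$ is continuous on $\mathbb T$, $|u|\le\eta$, and $\eta$ is small. At ratio $\alpha_0$ its samples are independent.

Let $\epsilon_j=\eta2^{-j-1}$. Let $\iota_j>0$ be the mutual information between a uniform sign $S$ and $e^{\epsilon_jS}Z(0)$. Start with $u_0=0$ and with no protected points. At stage $j\ge1$, proceed as follows.

1. Choose an even $l=l_j$, larger than all earlier ones, with $\psi(l)\le\frac l2\min\{R,\iota_j\}$.
2. For each sign vector $\mathbf s\in\{\pm1\}^l$ with $s_{2i+1}=-s_{2i}$, choose a phase $\phi_{\mathbf s}$ near zero. Require the points $\phi_{\mathbf s}+i\alpha_0$, $i<l$, to be all distinct and unprotected, and require $|u_{j-1}(\phi_{\mathbf s}+i\alpha_0)-u_{j-1}(i\alpha_0)|\le\epsilon_j$.
3. Change $u_{j-1}$ continuously by at most $2\epsilon_j$, keeping its values at the protected points, so that $u_j(\phi_{\mathbf s}+i\alpha_0)=u_{j-1}(i\alpha_0)+\epsilon_js_i$. Then protect these finitely many points.

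The functions $u_j$ converge uniformly to a function $u$ with $|u|\le\eta$ that retains all the prescribed values.

Fix $l=l_j$, and let $\mathbf s$ be uniform over the sign vectors of that stage. The matrices $\mathsf C_l^{(\alpha_0,\phi_{\mathbf s})}$ have a common determinant $g^l$. The signs $s_{2i}$ are independent, so $I(\mathbf s;\mathbf X)\ge l\iota_j/2$.

Suppose that a codebook has worst-case redundancy $\rho<lR/2$. By (1), its distortion is at most $\bar d=ge^{-2(R-\rho/l)}$ for every $\mathbf s$. Hence
$$lR\ge h(\mathbf X)-h(\mathbf X-\mathbf Y)\ge I(\mathbf s;\mathbf X)+\frac l2\log\frac g{\bar d}=I(\mathbf s;\mathbf X)+lR-\rho .$$
Every codebook therefore has $\rho\ge\frac l2\min\{R,\iota_j\}\ge\psi(l)$. ∎
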